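# Sharp Horizon Exponents for Deterministic Coordination in Two Time-Scale Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two time-scale Markov decision process of Chang, Fard, Marcus and Shayman can be solved by repeatedly asking the lower level for its best policy under a given terminal reward. We determine how many rounds of such requests are needed when each lower level problem may be solved once per round and no other computation is counted. Suppose that there are $n$ lower level states, that the lower level state carries over between epochs, and that the reward per epoch lies in $[0,1]$. Let $H=1/(1-\gamma)$ be the upper level horizon, and fix $n\ge4$ and a tolerated loss $\epsilon H$ with $0<\epsilon\le1/4$. Up to logarithmic factors, deterministic schemes need $H^{(n-3)/(n+1)}$ rounds in the worst case, and this many suffice. Value iteration uses order $H$. If lower level policies must be chosen without knowledge of the upper level transitions, then $H^{(n-3)/4}$ policies per lower level problem are necessary and sufficient, again up to logarithmic factors. For randomized schemes we prove a weaker lower bound, which is $\Omega(H/\log^3H)$ when $n$ is about $\log_2H$. No ergodicity is assumed. The lower bounds on rounds use upper level state spaces of size superpolynomial in $H$.

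**Keywords:** Markov decision process, multi-time scale, hierarchical control, oracle complexity

## 1 Introduction

Hierarchical control is attractive because a slow decision maker can leave the details to a fast one. In the multi-time scale Markov decision process (MMDP) of Chang, Fard, Marcus and Shayman [4], each upper level state and action determine a finite horizon problem for the lower level. The hierarchy is a "pyramid": lower level actions never enter the upper level transition law. The levels are nevertheless coupled, because the lower level state at the end of one epoch is the initial state of the next.

The optimality equation therefore contains a maximum over exponentially many lower level policies. At the end of their Section 3.2, Chang et al. avoid this maximum by keeping only the *locally optimal* policies, which are optimal for zero terminal reward. They bound the resulting loss under an ergodicity assumption. One can try to do better by preparing more policies in advance, or by sending terminal rewards down and solving again.

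This paper determines how far these two improvements can go without ergodicity. The answers depend on the number $n$ of lower level states. For fixed $n\ge 4$ and a small fixed relative loss, the worst case is as follows, up to logarithmic factors.

| Resource | Standard method | Necessary and sufficient |
|---|---|---|
| Policies prepared in advance | $H^n$ (grid of terminal rewards [10]) | $H^{(n-3)/4}$ |
| Rounds of a deterministic scheme | $H$ (value iteration) | $H^{(n-3)/(n+1)}$ |

For example, with four lower level states the number of rounds is about $H^{1/5}$, and with seven it is about $H^{1/2}$. The upper bounds do not depend on the number of upper level states, the number of actions, or the ratio of the time scales.

The exponents have a geometric explanation. The distributions of the final lower level state fill a convex body in a simplex of dimension $n-1$, and the boundary of this body has dimension $n-2$. The pyramid structure removes one more dimension. The upper level learns the lower level state only through its own choice of action, and one lower level state must be spent on making this choice truthful. After $k$ requests, the remaining $(n-3)$-dimensional surface is known to accuracy $k^{-2/(n-3)}$. Errors of this size take $k^{4/(n-3)}$ epochs to become visible, so one round can settle that many epochs. Solving $k\cdot k^{4/(n-3)}=H$ gives the number of rounds.

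Section 2 describes the model and states the results. Section 3 proves the upper bounds, and Section 4 discusses earlier work. Section 5 constructs the examples that give the lower bounds. Section 6 lists what remains open.

## 2 Multi-time Scale MDP with Limited Coordination

### 2.1 Model description

We use the model of [4, Section 2.1]. The upper level has finite state and action spaces $I$ and $\Lambda$, transition law $P^u(j|i,\lambda)$, and discount factor $\gamma=1-1/H$. The lower level has finite state and action spaces $X$ and $A$, with $|X|=n$. All actions are admissible in all states.

In each epoch the upper level observes $(x,i)$ and chooses $\lambda$. The lower level then runs for $T$ steps, with a transition law $P^l$ and a reward $R^l$ that depend on $(i,\lambda)$. Within the epoch, rewards are discounted by $\alpha\in(0,1]$. For a $T$-horizon policy $\pi$, let $R^u(x,i,\lambda,\pi)$ be the expected reward of the epoch, and let $\mathcal P^T_{xy}(i,\lambda,\pi)$ be the probability that it ends in $y$. The next epoch starts in $y$. We assume $0\le R^u\le1$.

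By [4, Theorem 2.1], the optimal value is the unique solution of

$$V^*(x,i)=\max_{\lambda}\max_{\pi}\Big\{R^u(x,i,\lambda,\pi)+\gamma\sum_{y,j}\mathcal P^T_{xy}(i,\lambda,\pi)P^u(j|i,\lambda)V^*(y,j)\Big\}.\tag{1}$$

A *pair of decision rules* specifies an action $\lambda$ for each $(x,i)$ and a policy $\pi$ for each $(i,\lambda)$. It is *$\epsilon$-optimal* if its value is at least $V^*-\epsilon H$ at every state.

### 2.2 Calls, rounds and libraries

A *call* at $(i,\lambda)$ submits a terminal reward $w\in\mathbb R^X$. It returns a policy that maximizes
$$R^u(x,i,\lambda,\pi)+\sum_y\mathcal P^T_{xy}(i,\lambda,\pi)w(y)$$
for all $x$ simultaneously, together with that policy's $R^u$ and $\mathcal P^T$. The policy is found by backward induction, with ties broken by a fixed order on $A$.

A *round* consists of at most one call at each pair $(i,\lambda)$, made in parallel. A *scheme* knows everything except $P^l$ and $R^l$, which it learns only through calls. It may do any computation between rounds, and it finally outputs a pair of decision rules. Value iteration, policy iteration and Dantzig–Wolfe decomposition are schemes. Value iteration from zero is $\epsilon$-optimal after $\lceil H\ln(1/\epsilon)\rceil+1$ rounds.

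A *library* $\mathcal L$ assigns a nonempty set $\mathcal L[i,\lambda]$ of policies to each pair. Its *size* is $\max_{i,\lambda}|\mathcal L[i,\lambda]|$. Let $V^{\mathcal L}$ solve (1) with $\pi$ restricted to $\mathcal L[i,\lambda]$. The locally optimal policies of [4] are one example of a library.

### 2.3 Main results

The notation $\tilde O$ hides powers of $\log H$ and constants that depend only on $n$ and $\epsilon$.

**Theorem 2.1** *Fix $n\ge3$ and $0<\epsilon\le1/4$, and let $H$ be sufficiently large.*

*(a) There is a deterministic scheme that outputs an $\epsilon$-optimal pair for every MMDP with $|X|=n$ after $\tilde O(H^{(n-3)/(n+1)})$ rounds.*

*(b) If $n\ge4$, then for every $T$ and $\alpha$, every deterministic scheme with this guarantee needs more than $c_n(H/\log H)^{(n-3)/(n+1)}$ rounds on some MMDP. Here $c_n>0$ depends only on $n$.*

**Theorem 2.2** *Fix $n\ge3$ and $0<\epsilon\le1/4$, and let $H$ be sufficiently large.*

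*(a) With $\tilde O(H^{(n-3)/4})$ calls at each pair, chosen without knowledge of $P^u$, one can build a library such that $V^{\mathcal L}\ge V^*-\epsilon H$ for every $P^u$.*

*(b) If $n\ge4$, then for every $T$ and $\alpha$ there are $I,\Lambda,A,P^l,R^l$ with the following property. For every library of size at most $c_nH^{(n-3)/4}$, some $P^u$ gives $V^{\mathcal L}<V^*-H/4$ at some state.*

**Theorem 2.3** *There is an absolute constant $c>0$ such that the following holds for all $n\ge4$, $H\ge2$, $T$ and $\alpha$. Suppose that a randomized scheme always stops within $k$ rounds and, on every MMDP with $|X|=n$, outputs a $\frac14$-optimal pair with probability at least $2/3$. Then*
$$k>\frac{c\,H^{1-8/(n-3)}}{n^2\log H}.$$

For $n=\lceil\log_2H\rceil+3$, the last bound is $\Omega(H/\log^3H)$. With this many lower level states, value iteration is therefore optimal up to logarithmic factors, even among randomized schemes.

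## 3 Solving MMDPs with Few Calls

In this section $\epsilon\in(0,1]$ is fixed and $d=n+1$. All values are divided by $H$, so that $v^*=V^*/H$ lies in $[0,1]$.

We use the following form of Grünbaum's inequality [14, Lemmas 5.4 and 5.5]; see also [6, Theorem 2.14]. If $Y$ is an affine function with standard deviation $\sigma>0$ under a log-concave probability measure, then
$$\Pr(Y\ge EY+t\sigma)\ge1/e-t\qquad(t\ge0).\tag{2}$$

### 3.1 The geometry of a call

Fix a triple $s=(x,i,\lambda)$. Each policy gives a *policy point*
$$\ell=(r,p)=\big(R^u/H,\ \mathcal P^T_{x\cdot}\big)\in[0,1]^d,$$
with $0\le r\le1/H$. Let $K_s$ consist of all points obtained from the convex hull of the policy points by decreasing $r$. Define $C_s\subseteq K_s$ in the same way from the policies in the current library.

A call maximizes over $K_s$ any linear function $g\cdot\ell$ whose first coefficient $g_0$ is positive. We start with one call at each pair, and we add every returned policy to the library.

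**Lemma 3.1** *Let $Q\subseteq[-2,3]^d$ be nonempty, compact and convex, and let $0<\eta\le1/2$. With $O(\log(1/\eta))$ calls we can either (a) find $g$ with $\min_Qg\cdot q>\max_{K_s}g\cdot\ell$, or (b) ensure that $\operatorname{dist}(Q,C_s)\le\eta$.*

**Proof:** Start with $W=W_0=\{g:|g|\le1,\ g_0\ge0\}$. As long as $W$ has positive volume, its centroid $g$ has $g_0>0$. Make a call with this $g$, and let $\ell$ be the returned point.

If $g\cdot(q-\ell)>0$ for all $q\in Q$, we have (a). Otherwise choose $q\in Q$ with $g\cdot(q-\ell)\le0$. If $q=\ell$, we have (b). If not, intersect $W$ with $\{g':g'\cdot(q-\ell)\ge0\}$ and repeat. By (2), each intersection multiplies the volume by at most $1-1/e$.

Suppose that $\operatorname{dist}(Q,C_s)>\eta$ still holds. Then some unit vector $\bar g$ satisfies $\bar g\cdot(q-\ell)>\eta$ for all $q\in Q$ and $\ell\in C_s$. Since $C_s$ is unbounded below in $r$, we have $\bar g_0\ge0$. Every cut has $|q-\ell|\le3\sqrt d$, so $W$ contains the copy of $W_0$ shrunk about $\bar g$ by the factor $\eta/(6\sqrt d)$. This is impossible after $O(\log(1/\eta))$ cuts. ∎

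### 3.2 Building a library

Let $b$ be a parameter with $\epsilon/H\le b\le1$. Put
$$\omega=\ln\frac2b,\qquad\kappa=\frac{\epsilon}{\omega+2},\qquad\psi(z)=(z+b)\ln\frac{2e}{z+b}\quad(0\le z\le1).$$
Then $0\le\psi\le2$, $0\le\psi'\le\omega$ and $\psi''(z)=-1/(z+b)$. For a distribution $p$ on $X$ and $z\in[0,1]^X$, define the Jensen gap
$$J(p,z)=\psi(p\cdot z)-\sum_yp_y\psi(z_y)\ge0.$$
The next lemma approximates each policy with an error that this gap will later pay for.

**Lemma 3.2** *For each $s$, there is a procedure that makes $\tilde O(b^{-(n-3)/4})$ calls, does not use $P^u$, and leaves the library with the following property. For every policy point $(r,p)$ and every $z\in[0,1]^X$ with $\min z=0$, there is $(r',p')\in C_s$ with*
$$r'\ge r-2b,\qquad(p-p')\cdot z\le\tfrac{\kappa}{2}J(p,z)+5b.$$

**Proof:** We first bound $J$ from below, then describe the calls, and finally verify the property.

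*Bounds on $J$.* Write $\bar z=p\cdot z$. Taylor's formula at $\bar z$ gives
$$J\ge\sum_y\frac{p_y(z_y-\bar z)^2}{2(\max(z_y,\bar z)+b)}\ge\frac14\sum_yp_y(z_y-\bar z)^2.\tag{3}$$
Choose $y_0$ with $z_{y_0}=0$. Let $y_1$ be a most likely state under $p$ among the others, and let $F$ be the set of the remaining $n-2$ states.

The $y_0$ term in the first sum of (3) gives $p_{y_0}\bar z\le2J+b$. Also $\bar z\ge p_{y_1}z_{y_1}\ge(1-p_{y_0})z_{y_1}/n$. Hence
$$p_{y_0}(1-p_{y_0})z_{y_1}\le n(2J+b).\tag{4}$$
For $y\in F$ we have $p_y\le p_{y_1}$, so (3) gives $p_y(z_y-z_{y_1})^2\le8J$. Hence
$$p_y|z_y-z_{y_1}|\le\sqrt{8J}\qquad(y\in F).\tag{5}$$

*The calls.* Put $\theta=\sqrt{\kappa b}/(6n)$ and $\eta=b\theta/4$. We enumerate all tuples made of the following items:

- an ordered pair $(y_0,y_1)$ of distinct states;
- a multiple $\hat r$ of $b$ in $[0,1/H]$, for which there are at most $1+1/\epsilon$ choices;
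- a point $\hat p$ of the orbit of $0$ under $t\mapsto\min\{1,\ t+b+\frac{\kappa}{8n}t(1-t)\}$, an orbit with $O(\omega/\kappa)$ points;
- scales $\sigma_y\in\{b,2b,4b,\dots\}\cap(0,2)$ for $y\in F$, with $O(\omega)$ choices each;
- a point $\xi$ of a $\sqrt\theta$-net of the sphere of radius $2\sqrt n$ about the origin of $\mathbb R^F$, a net with $O(\theta^{-(n-3)/2})$ points.

There are $\tilde O(b^{-(n-3)/4})$ tuples. For a given tuple, put $f(p)=(p_y/\sigma_y)_{y\in F}$ and
$$Q(t)=\{(r,p)\in[0,1]^d:\ r\ge\hat r,\ p_{y_0}\le\hat p,\ |f(p)-\xi|\le t\}.$$
Apply Lemma 3.1 to $Q(3\sqrt n)$, counting an empty set as outcome (a). If the outcome is (a), discard the tuple. Otherwise bisect on $t\in[0,3\sqrt n]$, keeping outcome (b) at the upper end, until the interval has length at most $\theta/4$. This takes $\tilde O(1)$ calls.

Outcome (a) at $t$ shows that $Q(t)$ misses $K_s$. Moreover, $f$ is $(1/b)$-Lipschitz. So whenever a policy point $(r,p)$ lies in $Q(3\sqrt n)$, the set $C_s$ contains a point $(r',p')$ with
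$$r'\ge\hat r-\eta,\qquad p'_{y_0}\le\hat p+\eta,\qquad|f(p')-\xi|\le|f(p)-\xi|+\theta/2.\tag{6}$$

*Verification.* Given $(r,p)$ and $z$, take $y_0$ and $y_1$ as in the first step. Choose the next three items so that
$$r-b\le\hat r\le r,\qquad p_{y_0}\le\hat p\le p_{y_0}+b+\tfrac{\kappa}{8n}p_{y_0}(1-p_{y_0}),\qquad p_y\le\sigma_y\le2p_y+b.$$
The choice of $\hat p$ is possible because the map defining the orbit is nondecreasing. Note that $|f(p)|\le\sqrt n$.

Let $h=(\sigma_y(z_y-z_{y_1}))_{y\in F}$, and write $h=|h|\hat h$ with $\hat h$ a unit vector. The ray $f(p)+t\hat h$ meets the sphere at some $t\ge1$. Choose a net point $\xi=f(p)+t\hat h+\zeta$ with $|\zeta|^2\le\theta$. Then $(r,p)\in Q(3\sqrt n)$, so there is a point $(r',p')$ satisfying (6). In particular $r'\ge r-2b$. We have
$$|\xi-f(p)|\le t+\hat h\cdot\zeta+\theta/2,\qquad|\xi-f(p')|\ge t+\hat h\cdot\zeta+\hat h\cdot(f(p)-f(p')).$$
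With (6), these give $\hat h\cdot(f(p)-f(p'))\le\theta$. By (5),
$$\sum_{y\in F}(p_y-p'_y)(z_y-z_{y_1})\le\theta|h|\le2n\theta\sqrt{8J}+n\theta b\le\frac{\kappa J}{4}+\frac{32n^2\theta^2}{\kappa}+b\le\frac{\kappa J}4+2b.$$
By (4) and (6),
$$(p'_{y_0}-p_{y_0})z_{y_1}\le\frac{\kappa}{8}(2J+b)+2b\le\frac{\kappa J}{4}+3b.$$
Since $p$ and $p'$ are distributions and $z_{y_0}=0$, the two left-hand sides add up to $(p-p')\cdot z$. ∎

We now bend the value function of a library so that it almost dominates $v^*$. For $0\le a'\le a\le1$, put
$$\Phi(a,a')=a+\kappa\big(\psi(a-a')+\omega a'\big).$$
This function is concave and nondecreasing in each argument. It is $2$-Lipschitz in $a$, and $a\le\Phi(a,a')\le a+\epsilon$.

Given a library, define
$$v=V^{\mathcal L}/H,\qquad\underline v(i)=\min_xv(x,i),\qquad u(x,i)=\Phi(v(x,i),\underline v(i)).$$
Thus $v\le u\le v+\epsilon$. For $s=(x,i,\lambda)$, define the affine function
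$$B_s(r,p)=r+\gamma\sum_{y,j}p_yP^u(j|i,\lambda)u(y,j)-u(x,i).\tag{7}$$
Its gradient has norm at most $2\sqrt d$.

For any function $u$ in (7), monotonicity and contraction of the Bellman operator give the comparison
$$B_s\le\beta\text{ at all policy points, for all }s\quad\Longrightarrow\quad v^*\le u+\beta H.\tag{8}$$

**Lemma 3.3** *For every library, $B_s\le0$ on $C_s$. If the library contains the one built in Lemma 3.2, then $B_s\le12b$ on $K_s$.*

**Proof:** Since $B_s$ is affine and increasing in $r$, it suffices to consider policy points $(r,p)$. Put
$$w_y=\sum_jP^u(j|i,\lambda)v(y,j),\qquad\underline w=\min_yw_y,\qquad z_y=w_y-\underline w.$$
The pyramid structure enters through two inequalities, both of which use that $P^u$ depends on neither the lower level state nor its actions:
$$\sum_jP^u(j|i,\lambda)\underline v(j)\le\underline w,\qquad\underline v(i)\ge\gamma\underline w.$$
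The second holds because $\lambda$ is available at every lower level state.

By the first inequality and Jensen's inequality,
$$\sum_{y,j}p_yP^u(j|i,\lambda)u(y,j)\le\sum_yp_y\Phi(w_y,\underline w)=\Phi(p\cdot w,\underline w)-\kappa J(p,z).$$
Let $(r',p')$ be a convex combination of policy points from the library. Then $v(x,i)\ge r'+\gamma p'\cdot w$. By the second inequality, monotonicity and concavity,
$$u(x,i)\ge\Phi(r'+\gamma p'\cdot w,\ \gamma\underline w)\ge(1-\gamma)\Phi(Hr',0)+\gamma\Phi(p'\cdot w,\underline w)\ge r'+\gamma\Phi(p'\cdot w,\underline w).$$
The outer inequality persists when $r'$ is decreased, so it holds on all of $C_s$. Consequently, for every $(r',p')\in C_s$,
$$B_s(r,p)\le r-r'+\gamma\Big(2\max\{0,(p-p')\cdot z\}-\kappa J(p,z)\Big).$$
For the first claim take $(r',p')=(r,p)$. For the second take the point given by Lemma 3.2. ∎

**Proof of Theorem 2.2(a):** Take $b=\epsilon/H$ and apply Lemma 3.2 to all $n$ triples at each pair. Lemma 3.3 and (8) give $v^*\le u+12\epsilon\le v+13\epsilon$. Replace $\epsilon$ by $\epsilon/13$. ∎

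### 3.3 An adaptive scheme

With a larger $b$ the library is cheaper, but a single function $B_s$ may be too large for (8). We will produce a sequence of such functions whose sum is at most $O(b\log H)$ at every policy point. We need one inequality. Put $c_1=1/(4\sqrt d)$ and $c_2=c_1^2/10$.

**Lemma 3.4** *Let $G$ be affine, with standard deviation $\sigma>0$ under a log-concave probability measure. If $EG\le-c_1\sigma$, then $E[e^G\mathbf 1\{G\le c_2\}]\le1$.*

**Proof:** Suppose first that $\sigma\le c_1/2$. We have $G\le G'$, where $G'=G-EG-c_1\sigma$. Since $e^{\min(t,1)}\le1+t+t^2$ for all $t$, the expectation is at most
$$1+EG'+EG'^2\le1-c_1\sigma+2\sigma^2\le1.$$
Suppose next that $\sigma>c_1/2$. By (2), with probability at least $1/e$ we have $G\le EG\le-5c_2$. The expectation is then at most
$$e^{-1}e^{-5c_2}+(1-e^{-1})e^{c_2}\le e^{-1}(1-4c_2)+(1-e^{-1})(1+2c_2)\le1.\qquad∎$$

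**Proof of Theorem 2.1(a):** Set
$$b=H^{-4/(n+1)},\qquad\beta=12b/c_2,\qquad\eta=H^{-2}.$$
Let $\upsilon$ be the volume of a ball of radius $\eta$ in $\mathbb R^d$, and put
$$\Gamma=\ln(3^d/\upsilon)=O(\log H),\qquad k=\lceil\beta\Gamma H/\epsilon\rceil.$$
First build the library of Lemma 3.2. This takes $\tilde O(H^{(n-3)/(n+1)})$ rounds.

For each $s$, maintain a polytope $D_s$ and an affine function $S_s$, initially $[-1,2]^d$ and $0$. Let $Z_s=\int_{D_s}e^{S_s}$, and let $\mu_s$ be the probability measure on $D_s$ with density $e^{S_s}/Z_s$. We preserve the invariant that $D_s$ contains the $\eta$-ball about every policy point. By Jensen's inequality, it implies
$$Z_s\ge\upsilon e^{S_s(\ell)}\quad\text{for every policy point }\ell.\tag{9}$$
Now run $k$ phases, each consisting of two steps.

*Step 1, for each $s$.* Find $S^*=\max_{K_s}S_s$. In the first phase $S^*=0$. Later, the coefficient of $r$ in $S_s$ is positive, so one call suffices. Intersect $D_s$ with $\{S_s\le S^*+1\}$. The update in Step 2 keeps $|\nabla S_s|\le2\sqrt d\,k/\beta=O(H\log H)$, so this preserves the invariant for large $H$.

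Let $\bar\ell$ and $\Sigma$ be the mean and covariance of $\mu_s$. The *test points* are the $2d$ points obtained from $\bar\ell$ by adding or subtracting one quarter of a column of $\Sigma^{1/2}$. Apply Lemma 3.1 to the $\eta$-ball about each test point $q$. These balls lie in $[-2,3]^d$.

If outcome (a) occurs, with vector $g$, intersect $D_s$ with $\{g\cdot\ell\le g\cdot q\}$, recompute the test points, and start the tests again. This preserves the invariant. By (2), it removes at least a fraction $1/e-1/4>1/10$ of $Z_s$. Since $\upsilon e^{S^*}\le Z_s\le3^de^{S^*+1}$, it happens $O(\log H)$ times. After $O(\log^2H)$ calls, therefore, all current test points are within $2\eta$ of $C_s$.

*Step 2.* Solve (1) restricted to the current library. In phase $t$ this gives functions $v^t$, $u^t$ and $B^t_s$ as in Section 3.2. For each $s$ put
$$G=(B_s^t-4\sqrt d\,\eta)/\beta.$$
Replace $D_s$ by $D_s\cap\{G\le c_2\}$ and $S_s$ by $S_s+G$.

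By the second part of Lemma 3.3, $G\le c_2$ on the $\eta$-ball about every policy point, so the invariant is preserved. By the first part, $G\le0$ at all test points. Under the measure $\mu_s$ from before the update, this gives
$$EG\le-\tfrac14\|\Sigma^{1/2}\nabla G\|_\infty\le-c_1|\Sigma^{1/2}\nabla G|.$$
Lemma 3.4 now shows that the update does not increase $Z_s$.

*Conclusion.* No step increases $Z_s$, so $Z_s\le3^d$ at the end. By (9), $S_s\le\Gamma$ at every policy point. For large $H$ this gives
$$\frac1k\sum_{t=1}^kB_s^t(\ell)\le\frac{\beta\Gamma}{k}+4\sqrt d\,\eta\le\frac{2\epsilon}{H}.$$
The left-hand side is the function (7) for the average $\bar u$ of $u^1,\dots,u^k$. Libraries only grow, so $v^t\le v^k$. By (8),
$$v^*\le\bar u+2\epsilon\le v^k+3\epsilon.$$

Make one more round with terminal rewards $\gamma\sum_jP^u(j|i,\lambda)Hv^k(\cdot,j)$. It yields a pair of decision rules that is greedy for $Hv^k$ in (1). One greedy step does not decrease $Hv^k$, so the value of this pair is at least $Hv^k$. Replace $\epsilon$ by $\epsilon/3$.

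Different pairs $(i,\lambda)$ are handled in parallel, and the $n$ triples at each pair take turns. The phases thus use $O(k\log^2H)=\tilde O(bH)=\tilde O(H^{(n-3)/(n+1)})$ rounds. ∎

## 4 Related Works

We first compare Theorem 2.2 with earlier work on precomputed policies. Hauskrecht et al. [10] solve a subproblem at every point of a grid of terminal rewards. Their error bound, applied here, calls for order $H^n$ grid points. Parr [17] searches for terminal rewards at which a policy cache is inadequate. Both works control the largest one-step error, which is then multiplied by $H$. Lemma 3.3 instead charges most of that error to a Jensen gap. This is a form of the total variance argument used by Azar, Munos and Kappen [1]. The selection of nearest points to a net on a sphere is due to Dudley [7] and to Bronshtein and Ivanov [3].

Iterative coordination of MDP subproblems was developed by Kushner and Chen [12], Dean and Lin [5], and Guestrin and Gordon [9]. We know of no earlier sharp bound on its number of rounds in terms of $H$ and the size of the interface. The lower bounds of Goyal and Grand-Clément [8] and of Lee and Ryu [13] concern iterates confined to a span generated by Bellman updates. Our schemes also receive the transition matrices of greedy policies and may process them arbitrarily.

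Dong et al. [6] minimize a sum of low-dimensional convex functions with a nearly linear *total* number of oracle calls, made one after another. Our use of inner and outer convex sets resembles theirs, but we count parallel rounds. The distinction matters: the examples in Section 5.3 can be solved with one call per pair if the calls are made in the right order.

Section 3.3 uses continuous exponential weights, as in Hazan, Agarwal and Kale [11]. The fact that playing the best of several points gives logarithmic regret for linear rewards is due to Bhaskara et al. [2]. Here the feasible set is unknown, and the regret must scale with $b$ rather than with the range of the rewards.

Finally, the layer-by-layer adversary below follows the pattern of lower bounds for pointer chasing [16] and parallel convex optimization [15]. The additional difficulty is to pass a pointer through a fixed number of lower level states with almost no loss of value.

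## 5 Example Problems

Throughout this section $n\ge4$, and $T$ and $\alpha$ are arbitrary. The lower level has *live* states $1,\dots,n-1$ and an absorbing state $\dagger$.

### 5.1 Hidden actions and a statistical test

Let $N\ge2$ and $\rho=N^{-1/(n-3)}$. By comparing volumes, a maximal $\rho$-separated subset of the unit ball of $\mathbb R^{n-3}$ has at least $N$ points. Lifting them to a hemisphere gives unit vectors $\xi_1,\dots,\xi_N$, at mutual distance at least $\rho$, in the subspace of $\mathbb R^{n-1}$ where the coordinates sum to zero.

For live $x$, define
$$p_a(x)=\frac{1+\xi_a(x)}{n-1},\qquad p_a^-(x)=\frac{1+(1-\rho^2/4)\xi_a(x)}{n-1},\qquad\tau_a(x)=\frac{1+\xi_a(x)}2,$$
and put
$$q=\frac12+\frac1{2(n-1)},\qquad\Delta=\frac{\rho^2}{8(n-1)}.$$
The *public* distributions are all the $p_a^-$ and all the midpoints $(p_a+p_{a'})/2$ with $a\ne a'$. Since $\xi_a\cdot\xi_{a'}\le1-\rho^2/2$ for $a\neq a'$,
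$$p_a\cdot\tau_a=q,\qquad p_a^-\cdot\tau_a=q-\Delta,\qquad p\cdot\tau_a\le q-\Delta\ \text{ if }p\text{ is public or }p=p_{a'},\ a'\ne a.\tag{10}$$

The set $A$ has one action for each public distribution, followed in the tie-breaking order by $N$ *hidden* actions. The upper level actions are $\lambda_0$ and the pairs $(x,a)$ with $x$ live and $1\le a\le N$. A *trial* takes two epochs.

1. At a *draw state*, the upper level must choose $\lambda_0$. Each lower level action then sends every live state to that action's distribution. The draw state has its own table of $N$ bits. Hidden action $a$ has distribution $p_a$ if bit $a$ is on, and $p_a^-$ if it is off.
2. At the following *report state*, the upper level must choose a pair $(x,a)$. The lower level then keeps state $x$ fixed and sends every other state to $\dagger$. The upper level transition adds a point to a recorded score with probability $\tau_a(x)$.

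Any other upper level choice at these states leads to an absorbing *sink*. Wherever nothing else is specified, the lower level state is frozen and the reward is zero. An absorbing *goal* pays $1$ per epoch if the lower level state is live. A prescribed reward per epoch is obtained by dividing it by $\sum_{t<T}\alpha^t$ and paying the result at each step. This is a pyramid, since the score depends only on the upper level action.

**Lemma 5.1** *The answer to a call at a draw state depends on at most one bit of its table. The terminal reward determines which bit this is.*

**Proof:** All live states have the same options. Hence all actions tie before the last step, and the answer is determined by the action chosen in the last step. A hidden action $a$ is chosen only if its bit is on and $p_a\cdot w$ strictly exceeds $p\cdot w$ for every public $p$. Two indices cannot both satisfy this strict inequality, because their midpoint is public. ∎

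We say that the call *probes* this bit. Calls at other pairs reveal nothing about the tables.

A *test* consists of $m$ trials. It is *passed* if the score is at least $m(q-\Delta/2)$. For a given $\delta\in(0,1)$ we take $m=\lceil8\Delta^{-2}\ln(1/\delta)\rceil$. Hoeffding's inequality and stochastic domination give the following two facts about any $m$ successive events.

- **(H1)** If each has conditional probability at most $q-\Delta$, then at least $m(q-\Delta/2)$ of them occur with probability at most $\delta$.
- **(H2)** If each has conditional probability at least $q-\Delta/4$, then fewer than $m(q-\Delta/2)$ of them occur with probability at most $\delta$.

### 5.2 A problem that defeats small libraries

**Proof of Theorem 2.2(b):** Use one test with $\delta=1/10$ and all bits on. The draw and report states record the trial number and the score. Passing leads to the goal, and failing leads to the sink. Choose $N=\lfloor cH^{(n-3)/4}\rfloor$, with $c=c(n)$ so small that $2m\le H/4$. Then $\gamma^{2m}\ge3/4$.

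Consider a library of size less than $N/n$. A policy uses at most $n-1$ actions at live states in its last step. So for each draw state $i$ there is a hidden action $a(i)$ that no policy in $\mathcal L[i,\lambda_0]$ uses there. Define $P^u$ so that, at the report state following $i$, the action $(x,a)$ scores with probability $\tau_{a(i)}(x)$, whatever $a$ is.

Playing $a(i)$ and reporting truthfully scores with probability $q$ in each trial. By (H2), $V^*\ge\frac34\cdot\frac9{10}H$ at the first draw state with a live lower level state. With library policies, (10) shows that each trial ends alive and with a point with conditional probability at most $q-\Delta$. By (H1), $V^{\mathcal L}\le H/10$ at the same state. ∎

### 5.3 A layered problem

Let $k\ge1$ and $\delta=1/(90(k+1))$. A *word* is an element of $\{1,\dots,N\}^m$. Fix a word $h_0$.

For every layer $t\in\{1,\dots,k+1\}$ and every word $g$, there is a *block* $(t,g)$, which runs one test. Its draw and report states record the block, the score, and the letters $a$ announced so far in the block. Thus a completed test has spelled a word $h$.

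- If the test fails, the process moves to the sink.
- If it passes and $t\ge2$, the process moves to the beginning of block $(t-1,h)$.
- If it passes and $t=1$, the process moves to the goal when $h=h_0$, and to the sink otherwise.

There is also a *start* state. There, action $\lambda_0$ enters a block of layer $k+1$, according to a distribution specified later. One other action is *safe*: it earns $1/3$ per epoch forever. The remaining actions lead to the sink. Only the bit tables are unknown to the scheme. We assume
$$1+2m(k+1)\le H/4,\tag{11}$$
so the discount on reaching the goal is at least $3/4$.

A block is *closed* if all its bits are off. The *$h$-strategy* in a block plays the hidden action given by the next letter of $h$, reports the lower level state truthfully, and announces that letter.

**Lemma 5.2** *Let $h_1,\dots,h_k$ be words. Suppose that layer $k+1$ is closed, and that in each layer $t\le k$ all blocks other than $(t,h_t)$ are closed. Then the probability of reaching the goal alive is at most $1/90$, under any control.*

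**Proof:** Consider a closed block and a fixed word $h$. By (10), a trial ends alive, with the corresponding letter of $h$ and with a point, with conditional probability at most $q-\Delta$. By (H1), the block is passed alive with word $h$ with probability at most $\delta$.

On a trajectory that reaches the goal alive, let $t$ be the highest layer that spells $h_{t-1}$. Such a layer exists, because layer $1$ spells $h_0$. Either $t=k+1$, or layer $t+1$ did not spell $h_t$. In both cases the block visited in layer $t$ is closed. A union bound over $t$ gives $(k+1)\delta=1/90$. ∎

Call an instance *low* if Lemma 5.2 applies to it. Call it *high* if, after entering, the goal can be reached alive with probability at least $9/10$.

No upper level decision rule is part of a $\frac14$-optimal pair for both a low and a high instance. To see this, consider the start state with a live lower level state. Entering loses at least $(\frac13-\frac1{90})H$ in a low instance. Not entering loses at least $(\frac{27}{40}-\frac13)H$ in a high one. Both losses exceed $H/4$.

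### 5.4 Deterministic schemes

**Proof of Theorem 2.1(b):** Consider a deterministic scheme with $k$ rounds. Take $N=4k$, and let the start state enter a uniformly random block of layer $k+1$.

To *open* a block of layer $t$ means to turn off the bits probed in rounds $1,\dots,t-1$ and to turn on all its other bits. Let $F_t(g,h)$ be the probability that the $h$-strategy fails the test in block $(t,g)$, if that block is opened and entered alive. This number is determined as soon as the calls of round $t-1$ have been chosen.

In an opened block, each draw state has at most $k=N/4$ bits off. If $h$ is uniformly random, its next letter is independent of the current draw state. By (10), each trial then scores with conditional probability at least $q-\Delta/4$. Hence (H2) gives
$$\operatorname{avg}_hF_t(g,h)\le\delta\quad\text{for all }t,g.\tag{12}$$

We choose $h_1,\dots,h_k$ in turn so that, before round $t$,
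$$\operatorname{avg}_gF_t(g,h_{t-1})\le3\delta.\tag{13}$$
For $t=1$ this follows from (H2), since an opened block of layer $1$ has all its bits on.

Once the scheme has chosen the calls of round $t$, the function $F_{t+1}$ is determined. Choose $h_t$ such that
$$F_t(h_t,h_{t-1})\le9\delta\qquad\text{and}\qquad\operatorname{avg}_gF_{t+1}(g,h_t)\le3\delta.$$
By (13), (12) and Markov's inequality, each condition excludes at most one third of the words, so a choice exists.

Open block $(t,h_t)$ and close the other blocks of layer $t$. Answer the probes of round $t$ in layers $1,\dots,t$ from the tables now fixed. Answer all probes in higher layers with "off". Every earlier answer in layer $t$ was "off", and so remains correct.

After round $k$, two completions agree with all the answers. Closing all of layer $k+1$ gives a low instance. Opening all of it gives a high instance: using the $h_{t-1}$-strategy in each layer $t$ fails with probability at most $3\delta+9k\delta\le1/10$. The scheme gives the same output on both instances, so it errs on one of them.

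It remains to satisfy (11). Here $\Delta^{-2}=64(n-1)^2(4k)^{4/(n-3)}$, so the left-hand side of (11) is $O(k^{(n+1)/(n-3)}\log 2k)$. Thus (11) holds for $k=\lfloor c_n(H/\log H)^{(n-3)/(n+1)}\rfloor$ when $c_n$ is small enough. ∎

### 5.5 Randomized schemes

**Proof of Theorem 2.3:** A scheme that makes no call clearly fails, so let $k\ge1$. Take $N=\lceil H^2\rceil$ and assume (11). Let the start state enter a fixed block $(k+1,h_{k+1})$. Choose $h_1,\dots,h_k$ independently and uniformly.

To *plant* layer $t$, turn on bit $a$ at each draw state of block $(t,h_t)$ whose recorded letters, followed by $a$, form a prefix of $h_{t-1}$. All other bits of the layer are off. Plant layers $1,\dots,k$, and toss a fair coin to decide whether layer $k+1$ is planted or closed. If it is planted, the instance is high by (H2). If it is closed, the instance is low.

Fix the scheme's random choices. Consider an idealized run in which, in round $t'$, probes in layers $t\le t'$ are answered correctly and probes in higher layers are answered "off". This run does not depend on the coin. Its calls in round $t'$ depend only on $h_0,\dots,h_{t'-1}$.

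Fix $t>t'$, a trial number and a score. At most one draw state of the planted layer $t$ has this trial number, this score, and a bit on. That bit is the next letter of $h_{t-1}$. This letter is uniform, and it is independent of the identity of the draw state and of the calls in round $t'$. So the bit is probed in round $t'$ with probability at most $1/N$.

There are at most $k^2m^2$ choices of $t'$, $t$, trial number and score. By (11), $k^2m^2/N\le1/64$. With probability at least $63/64$, therefore, the real run equals the idealized run for both outcomes of the coin. The scheme then errs on at least one outcome. Its error probability is at least $63/128>1/3$.

Finally, $\Delta^{-2}\le1024\,n^2H^{8/(n-3)}$. Hence (11) holds whenever $1\le k\le cH^{1-8/(n-3)}/(n^2\log H)$, for a small absolute constant $c$. ∎

## 6 Concluding Remarks

For a fixed number of lower level states and a fixed relative loss, we have determined the horizon exponent of two refinements of the locally optimal method of [4]. Precomputed libraries have exponent $(n-3)/4$, and deterministic coordination has exponent $(n-3)/(n+1)$. For $n=3$, both upper bounds are polylogarithmic.

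The upper bounds count only calls. We have not tried to make the work between rounds efficient, and the hidden factors grow quickly with $n$. The examples have absorbing states, so they do not contradict the bounds that [4] obtains under ergodicity.

Two questions remain open. First, the example for Theorem 2.1(b) has $\exp(\tilde O(H^{4/(n+1)}))$ upper level states, whereas the example for Theorem 2.2(b) has only $O(H^2)$. Fewer rounds might suffice when $|I|$ is polynomial in $H$. Second, for fixed $n$ we have shown only that the exponent for randomized schemes lies between $1-8/(n-3)$ and $1-4/(n+1)$.

## References

[1] M. G. Azar, R. Munos, and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Machine Learning*, vol. 91, 2013.

[2] A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala, "Online learning and bandits with queried hints," in *Proc. ITCS*, 2023. arXiv:2211.02703.

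[3] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

[4] H. S. Chang, P. Fard, S. I. Marcus, and M. Shayman, "Multi-time scale Markov decision processes," TR 2002-6, Institute for Systems Research, Univ. of Maryland, 2002.

[5] T. Dean and S.-H. Lin, "Decomposition techniques for planning in stochastic domains," in *Proc. IJCAI*, 1995.

[6] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," in *Proc. NeurIPS*, 2022. arXiv:2208.03811.

[7] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approximation Theory*, vol. 10, 1974.

[8] V. Goyal and J. Grand-Clément, "A first-order approach to accelerated value iteration," *Operations Research*, vol. 71, 2023.

[9] C. Guestrin and G. Gordon, "Distributed planning in hierarchical factored MDPs," in *Proc. UAI*, 2002. arXiv:1301.0571.

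[10] M. Hauskrecht, N. Meuleau, L. P. Kaelbling, T. Dean, and C. Boutilier, "Hierarchical solution of Markov decision processes using macro-actions," in *Proc. UAI*, 1998. arXiv:1301.7381.

[11] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, vol. 69, 2007.

[12] H. J. Kushner and C.-H. Chen, "Decomposition of systems governed by Markov chains," *IEEE Trans. on Automatic Control*, vol. 19, 1974.

[13] J. Lee and E. K. Ryu, "Accelerating value iteration with anchoring," in *Proc. NeurIPS*, 2023.

[14] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms*, vol. 30, 2007.

[15] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.

[16] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Computing*, vol. 22, 1993.

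[17] R. Parr, "Flexible decomposition algorithms for weakly coupled Markov decision problems," in *Proc. UAI*, 1998. arXiv:1301.7405.
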